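\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,centering]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Effective equations for Shampoo in high dimension]{Effective equations for Shampoo in high dimension: the noise in the second moment accelerates learning}
\author{Claude}
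\date{Autonomous unpublished manuscript}

\begin{abstract}
In fixed dimension, the fluctuations of the second moment of an adaptive optimiser are a small correction, which Callisti, Romito and Triggiano described by an independent Brownian motion. We show that for matrix preconditioners they can act at leading order, and that they can speed up training. We consider Shampoo on a linear layer of width $d$, with Gaussian data and a memory of order $d$ samples. For every batch size $o(d)$ and every time horizon, the dynamics converges to an equation driven by a free Poisson process, with an explicitly renormalised preconditioner. On an isotropic problem we prove that no data-independent combination of preconditioning, momentum and averaging brings the risk below $e^{-t}$ after $td$ samples, even with the exact Hessian. One-sided Shampoo reaches $Ce^{-5t/4}$ in the limit $d\to\infty$.
\end{abstract}
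\maketitle

\section{Introduction}

Adaptive optimisers rescale the stochastic gradient by a running average of its square. RMSprop and Adam do this one coordinate at a time. Shampoo \cite{GKS} treats the gradient $G$ of a layer as a matrix, accumulates $GG^T$ and $G^TG$, and multiplies $G$ on the two sides by negative powers of the accumulators.

The usual account of why this helps is that the accumulators estimate population matrices, and that these are good preconditioners. Sampling error is then something to be averaged away. First-order continuous models take the same view, since they replace the squared gradient by its mean. Callisti, Romito and Triggiano \cite{CRT} went further. They observed that the second moment is driven by the quadratic variation of the gradient noise, and showed that its fluctuations enter the second-order equations of RMSprop and Adam as a new, independent Brownian motion. Their work raises the question of what this extra noise does to training.

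In fixed dimension its effect over a finite horizon vanishes with the step size. But a $d\times d$ accumulator that remembers $n$ samples has relative fluctuations of order $\sqrt{d/n}$ in operator norm. When $n$ is comparable to $d$ they are as large as the mean, and no expansion around the mean is available.

We find the effective equation in this regime, for a linear layer, and use it to answer the question. The gradient noise and its quadratic variation turn out to be parts of one non-commutative jump process. Because of this dependence, the fluctuations of the preconditioner record which directions have just been learned, and steer the next updates away from them. On a problem whose Hessian is a multiple of the identity, this makes one-sided Shampoo converge at a better exponential rate than any population preconditioner allows.

\subsection{Related work}

Stochastic modified equations were developed in \cite{LTE} and extended to RMSprop and Adam in \cite{MLPA,CRT}. Near a manifold of minimisers, \cite{ZWLL} finds a slow drift of Adam caused by third moments of the noise. These works keep the dimension fixed, and the adaptive methods they model are mainly diagonal ones.

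In high dimension, deterministic risk curves are known for scalar adaptive learning rates \cite{HighLine} and for signSGD \cite{Xiao}. The closest result is \cite{Paquette}, which treats a regularised Muon with fixed momentum and batch size proportional to the width, on a matrix regression with scalar labels. In that model whitening the gradient brings no gain on isotropic data. None of these works covers Shampoo's accumulators.

One-sided Shampoo is analysed through regret bounds in \cite{Xie}. The interpretation of accumulators as estimators is developed in \cite{Staib,Morwani}, and the damage done by sampling error is studied in \cite{Liu}. In the other direction, \cite{Benzing} found experimentally that K-FAC can outperform the exact second-order update it approximates, and \cite{Forget} shows that Shampoo's accumulators protect directions used by earlier tasks. It is classical in adaptive filtering that fully inverting a sample covariance improves on the LMS algorithm, as in recursive least squares and affine projection \cite{OU,Sayed}. Those methods solve a least squares problem exactly at each step. Shampoo, with its fractional powers, does not.

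The stochastic calculus we use is due to Biane and Speicher \cite{BS} and, for jump processes, to Anshelevich \cite{Ans}.

\subsection{Limitations and further developments}

We treat one linear layer with Gaussian data, and we let $d\to\infty$ before $t\to\infty$. Batches much larger than the width, which are common in large-scale training, are outside our regime. The effective equation holds for general covariances, label noise and exponents, while the acceleration is proved for isotropic noiseless data. We obtain it at long times for one-sided Shampoo, and only at short times for the two-sided method. We do not claim that the exponent $5/4$ is optimal.

Our benchmark is the class of linear gradient methods, because it measures what preconditioning and momentum can explain. Exact least squares solves the noiseless problem with $d$ samples.

\subsection{Contributions}
\begin{enumerate}
\item We derive an effective equation for one- and two-sided Shampoo, with or without momentum, and for a regularised Muon. We prove global well-posedness and convergence, with no boundedness hypothesis on the iterates (Theorem~\ref{t:limit}).
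\item We determine exactly, in every dimension, the smallest risk attainable on the isotropic problem by a linear gradient method with data-independent coefficients (Theorem~\ref{t:barrier}).
\item We prove that Shampoo goes below this barrier, in the one-sided case by a factor exponential in time (Theorems~\ref{t:long} and~\ref{t:short}).
\end{enumerate}

\subsection{A toy model}\label{s:toy}

Let the error matrix start at $\Delta_0=I$, and let $x_1,x_2$ be unit inputs with a small overlap $\omega=\langle x_1,x_2\rangle$. Consider
\[
 \Delta_k=\Delta_{k-1}(I-x_kv_k^T),\qquad
 v_k=\Bigl(\sum_{j\le k}x_jx_j^T\Bigr)^{-q}x_k ,
\]
with the power taken on the span of the inputs. Then $v_1=x_1$, so the first step fits the first sample: $\Delta_1x_1=0$. Next, $v_2=x_2-q\omega x_1+O(\omega^2)$, and
\[
 |\Delta_2x_1|^2=(1-q)^2\omega^2+O(\omega^3).
\]
The second step undoes part of the first, and the preconditioner reduces the damage by the factor $(1-q)^2$. If the accumulator were replaced by its expectation, a multiple of the identity, this factor would be lost.

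For random inputs $\omega^2\approx1/d$, and $td$ samples form about $t^2d^2/2$ pairs. For small $t$ we therefore expect
\[
 \tfrac1d\Tr(\Delta^T\Delta)\approx1-t+\tfrac12(1-q)^2t^2 ,
\]
an effect that survives as $d\to\infty$. Theorem~\ref{t:short} is a rigorous version of this computation.

\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm and $|\cdot|_F$ for the Frobenius norm. We set $\tr=d^{-1}\Tr$ and $\|U\|_2^2=\tr(UU^*)$. A tuple of matrices \emph{converges in distribution} if $\tr$ of every polynomial in the matrices and their transposes converges, in probability when they are random.

A sample is a pair $x=A\xi$, $y=W_*x+H\zeta$, where $A,H,W_*$ are $d\times d$ matrices and $(\xi,\zeta)\sim N(0,I_{2d}/d)$. Rectangular layers are obtained by padding with zeros. The loss is $\frac12|Wx-y|^2$. With $\Delta=W-W_*$, the excess risk is $\ell=\E|\Delta x|^2=\|\Delta A\|_2^2$. Define the $d\times2d$ matrices
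\[
 a=(\Delta A,\,-H),\qquad c=(A,\,0).
\]
Step $k$ uses $B$ fresh samples, whose vectors $(\xi,\zeta)$ are the columns of $Z_k\in\R^{2d\times B}$. The gradient summed over the batch, and the time step, are
\[
 G_k=a_kZ_kZ_k^Tc^T,\qquad \tau=B/d .
\]
Thus time $t$ corresponds to $td$ samples.

\begin{definition}[Shampoo]\label{d:shampoo}
Fix $p,q\in[0,1]$, $\lambda,\lambda_1,\epsilon\ge0$ and $\varrho>0$. Starting from $M_0=0$ and $L_0=R_0=\varrho I$, set
\begin{equation}\label{e:alg}
\begin{cases}
 M_{k+1}=M_k-\lambda_1\tau M_k+G_k,\\
 L_{k+1}=L_k+\lambda\tau(\epsilon-L_k)+G_kG_k^T,\\
 R_{k+1}=R_k+\lambda\tau(\epsilon-R_k)+G_k^TG_k,\\
 W_{k+1}=W_k-\eta_kL_{k+1}^{-p}G_kR_{k+1}^{-q}-\tau F(M_{k+1},L_{k+1},R_{k+1}).
\end{cases}
\end{equation}
Here $\eta_k=\eta(k\tau,|G_k|_F^2/B)$ for a given function $\eta$, and
\[
 F(M,L,R)=\alpha L^{-p}MR^{-q}+\alpha'M(M^*M+\epsilon')^{-1/2},
 \qquad \alpha,\alpha'\ge0,\quad\epsilon'>0.
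\]
The state is $S_k=(\Delta_k,M_k,L_k,R_k)$.
\end{definition}

The matrices $L_k-\epsilon$ and $R_k-\epsilon$ are exponentially weighted sums with factor $\beta=1-\lambda\tau$, so the memory is $d/\lambda$ samples. The original algorithm has $F=0$, $\lambda=0$, $p=q=\frac14$. \emph{One-sided Shampoo} has $F=0$, $p=0$, $q=\frac12$. With $\eta=0$, the two terms of $F$ give Shampoo with momentum and a regularised Muon \cite{Muon}.

\begin{assumption}\label{a:main}
As $d\to\infty$, $B/d\to0$. The deterministic matrices $(\Delta_0,A,H)$ have bounded operator norms and converge in distribution. The function $\eta$ is bounded and Lipschitz on $[0,T]\times[0,\infty)$ for each $T$.
\end{assumption}

We next describe the driving noise. Let $X^{(d)}_t$ be the sum of $zz^T$ over the first $\lfloor td\rfloor$ vectors $z=(\xi,\zeta)$, viewed as a $2\times2$ array of $d\times d$ blocks. Its increments are independent Wishart matrices, invariant under simultaneous orthogonal conjugation of the blocks. Voiculescu's asymptotic freeness theorem (\cite{Voi}, \cite[Chapter~4]{MS}, and \cite{CS} for the orthogonal group) gives the following. There are a von Neumann algebra $\Ac$ with a faithful normal tracial state $\tr$, elements $\Delta_0,A,H\in\Ac$, and an increasing family of positive $X_t\in M_2(\Ac)$, the \emph{free Poisson process}, such that:
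\begin{itemize}
\item[(F1)] $(\Delta_0,A,H)$ and the blocks of $X^{(d)}$ at finitely many convergent times converge jointly in distribution to their counterparts in $\Ac$;
\item[(F2)] for $s<t$, the entries of $Y=X_t-X_s-(t-s)I$ are free from the algebra $\Ac_s$ generated by $\Delta_0,A,H$ and the entries of $X_r$, $r\le s$;
\item[(F3)] $\tr Y^{ij}=0$, $\tr(Y^{ij}Y^{lk})=(t-s)\delta_{ik}\delta_{jl}$, and $X^{11}_t$ has the Marchenko--Pastur law of rate $t$.
\end{itemize}
For rows $U,V\in\Ac_s^{1\times2}$, (F2) and (F3) imply that $UYV^*$ is orthogonal to $\Ac_s$ in $L^2(\Ac,\tr)$ and has squared norm $(t-s)\|U\|_2^2\|V\|_2^2$. Hence, for adapted, bounded, $L^2$-continuous rows, left Riemann sums converge in $L^2$ and define an integral with the It\^o isometry (compare \cite[Proposition~1]{Ans})
\begin{equation}\label{e:iso}
 \Bigl\|\int_0^tU_s\,(dX_s-ds)\,V_s^*\Bigr\|_2^2=\int_0^t\|U_s\|_2^2\|V_s\|_2^2\,ds .
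\end{equation}

\section{Scaling rules: a heuristic derivation}\label{s:scaling}

When $B\ll d$, the residuals in a batch are nearly orthogonal and have nearly equal lengths, and so do the inputs. Therefore
\[
 GG^T\approx\tr(cc^T)\,aZZ^Ta^T,\qquad G^TG\approx\tr(aa^T)\,cZZ^Tc^T .
\]
The gradient and its two squares are all linear in the same increment $ZZ^T$. This increment has operator norm of order one, however small $\tau$ is. It follows that $L_{k+1}^{-p}$ cannot be replaced by $L_k^{-p}$ in \eqref{e:alg}: the two differ at order one precisely on the range of $G_k$.

To compute the correction, put $V^{[s]}=(sV+1-s)^{-1}$ for $V\succ0$ and $s\in[0,1]$. Then
\[
 V^{-p}=\int V^{[s]}\,\omega_p(ds),
\]
where $\omega_p$ is the Beta$(p,1-p)$ law, with $\omega_0=\delta_0$ and $\omega_1=\delta_1$. For $Y\in\R^{d\times B}$ and $\Gamma\succeq0$, Woodbury's identity reads
\begin{equation}\label{e:wood}
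 (V+Y\Gamma Y^T)^{[s]}\,Y=V^{[s]}Y\bigl(I+s\Gamma Y^TV^{[s]}Y\bigr)^{-1}.
\end{equation}
In our case the last factor is close to a scalar. This leads to the \emph{renormalised preconditioner}
\begin{equation}\label{e:psi}
 \Psi_p(V,\Sigma)=\int\frac{V^{[s]}}{1+s\tr(\Sigma V^{[s]})}\,\omega_p(ds),
\end{equation}
where $\Sigma\succeq0$ is the mean rate at which squared gradients are added to $V$.

The batch size has disappeared. In the usual normalisation, with gradients and accumulators averaged rather than summed, keeping our parameters fixed means taking $1-\beta\propto B$ and a learning rate proportional to $B^{1-p-q}$. For $p+q=\frac12$ this is the square root rule of \cite{MLPA}. Theorem~\ref{t:limit} justifies it throughout the range $B=o(d)$.

\section{Effective continuous equations for Shampoo}

Set $P=\Psi_p\bigl(L,\tr(cc^*)aa^*\bigr)$ and $Q=\Psi_q\bigl(R,\tr(aa^*)cc^*\bigr)$. The effective equation is
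\begin{equation}\label{e:sde}
\begin{cases}
 d\Delta=-\eta\bigl(t,\tr(aa^*)\tr(cc^*)\bigr)\,Pa\,dX\,c^*Q-F(M,L,R)\,dt,\\
 dM=-\lambda_1M\,dt+a\,dX\,c^*,\\
 dL=\lambda(\epsilon-L)\,dt+\tr(cc^*)\,a\,dX\,a^*,\\
 dR=\lambda(\epsilon-R)\,dt+\tr(aa^*)\,c\,dX\,c^*,
\end{cases}
\end{equation}
with initial state $(\Delta_0,0,\varrho,\varrho)$. For $D\ge1$ let
\[
 \Kc_D=\{S:\ \|\Delta\|,\|M\|\le D,\ \ D^{-1}\preceq L,R\preceq D\}.
\]
A \emph{solution} is an adapted $L^2$-continuous process $S(t)$ that satisfies \eqref{e:sde} and stays in some $\Kc_D$ on each bounded time interval.

\begin{theorem}\label{t:limit}
Under Assumption~\ref{a:main}, equation \eqref{e:sde} has a unique solution on $[0,\infty)$. For every $T>0$ and every non-commutative $*$-polynomial $\Phi$,
\[
 \sup_{t_1,\dots,t_n\le T}\bigl|\tr\Phi(A,H,S_{\lfloor t_1/\tau\rfloor},\dots,S_{\lfloor t_n/\tau\rfloor})-\tr\Phi(A,H,S(t_1),\dots,S(t_n))\bigr|\to0
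\]
in probability. In particular the risk $\ell_{\lfloor t/\tau\rfloor}$ converges in probability, locally uniformly, to the deterministic function $\ell(t)=\|\Delta(t)A\|_2^2$.
\end{theorem}

\begin{remark}
Label noise enters $\Delta$ through $X^{21}$, while $R$ is driven by $X^{11}$. By (F3) these processes are uncorrelated, like the two noises of \cite{CRT}. There the limit is Gaussian, so lack of correlation becomes independence. Here it does not: since $(\zeta\xi^T)^T(\zeta\xi^T)\approx\xi\xi^T$, the process $X^{11}$ remains the quadratic variation of $X^{21}$. Without label noise, $X^{11}$ alone drives all four equations.
\end{remark}

We now turn to the effect on training. The \emph{isotropic problem} is the case $A=I$, $H=0$, $W_0=0$, with $W_*$ a uniformly random orthogonal matrix, independent of the inputs. Its Hessian is a multiple of the identity and its initial risk is $1$. Multiplying on the left by $-W_*^T$ shows that, as far as the risk of \eqref{e:alg} is concerned, we may take $\Delta_0=I$. So Theorem~\ref{t:limit} applies.

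A \emph{linear method} is a recursion
\[
 W_k=\sum_{j<k}\mathcal T_{kj}(G_j),
\]
where $G_j$ is the batch gradient at $W_j$ and the $\mathcal T_{kj}$ are arbitrary linear maps on $d\times d$ matrices. They may be random, provided they are jointly independent of $W_*$ and the samples. This class includes all deterministic learning rate schedules, heavy-ball and Nesterov momentum, iterate averaging, and preconditioning by the exact Hessian. It also includes Shampoo, with a deterministic schedule, once the accumulators are replaced by their expectations, with or without an added independent noise.

\begin{theorem}\label{t:barrier}
On the isotropic problem, for all $d,B,k$, every linear method satisfies
\[
 \E\,\ell_k\ge\Bigl(1+\frac B{d+1}\Bigr)^{-k}\ge e^{-k\tau}.
\]
SGD with step size $d/(d+1+B)$ attains the first bound.
\end{theorem}

Our main application is that the true accumulator breaks this barrier. We take the size of the gradient as learning rate, a variant of grafting \cite{Graft} that needs no tuning.

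\begin{theorem}\label{t:long}
Run one-sided Shampoo on the isotropic problem, with $\epsilon=0$, $\lambda>3$, $B=o(d)$ and $\eta_k=|G_k|_F/\sqrt B$. The risk converges in probability, locally uniformly in time, to a deterministic function satisfying
\[
 \ell(t)\le Ce^{-rt}\quad\text{for all }t\ge0,\qquad
 r=\min\Bigl\{\frac\lambda3,\ 1+\frac1{8\lambda+16}\Bigr\}>1,
\]
where $C$ depends only on $\varrho$. For $\lambda=5$ the bound holds with $r=5/4$.

The deterministic schedule $\eta_k=\sqrt{\ell(k\tau)}$ gives the same limit. With this schedule and $B=1$, also $\E\,\ell_{\lfloor td\rfloor}\to\ell(t)$.
\end{theorem}

Thus, as $d\to\infty$, Shampoo reaches risk $\delta$ within $(\frac45\log\frac1\delta+O(1))\,d$ samples, while every linear method needs at least $d\log\frac1\delta$. By the last statement, the gain is due to the randomness of $R_k$ and not to that of the learning rate.

The barrier is also broken, at least initially, whenever $q>0$. This covers the original two-sided algorithm.

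\begin{theorem}\label{t:short}
On the isotropic problem let $F=0$ and $\eta=(1+\varrho)^{p+q}$, with $p,q,\lambda,\epsilon$ arbitrary. As $t\downarrow0$,
\[
 \ell(t)=1-t+\frac12\Bigl(1-\frac q{1+\varrho}\Bigr)^2t^2+O(t^{5/2}).
\]
\end{theorem}

For comparison, the barrier is $1-t+\frac12t^2+O(t^3)$, and least squares has risk $1-t$. For small $\varrho$, the original Shampoo closes about $7/16$ of this second-order gap, and one-sided Shampoo about $3/4$.

\section{Appendix}

\subsection{Setting of the proofs}\label{s:setting}

Fix $T$, put $N=\lfloor T/\tau\rfloor$, and take $d$ so large that $\lambda\tau\le\frac12$. Then, deterministically,
\begin{equation}\label{e:lower}
 L_k,R_k\succeq\varrho e^{-2\lambda T},\qquad k\le N.
\end{equation}
``With high probability'' means with probability tending to one as $d\to\infty$. Constants $C$ never depend on $d$.

Each line of \eqref{e:sde} has the form $b(t,S)\,dt+\sigma_1(t,S)\,dX\,\sigma_2(t,S)^*$. For $\Delta$ we take $\sigma_1=-\eta Pa$ and $\sigma_2=Qc$, and for $M$ we take $\sigma_1=a$ and $\sigma_2=c$. We omit the index of the line. The same formulas define coefficients on matrices. On $\Kc_D$ the coefficients are bounded in operator norm, and Lipschitz in $(t,S)$ for $\|\cdot\|_2$, uniformly in $d$. Indeed, these two properties are preserved by sums, products and traces, the denominator in \eqref{e:psi} is at least $1$, and
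\begin{equation}\label{e:lip}
 \|f(V)-f(V')\|_2\le\operatorname{Lip}(f)\|V-V'\|_2
\end{equation}
for self-adjoint $V,V'$.

Let $\chi$ map a state into $\Kc_D$ by clipping the singular values of $\Delta,M$ and the eigenvalues of $L,R$. It is $1$-Lipschitz in $L^2$, by \eqref{e:lip} applied to $L,R$ and to the self-adjoint dilations of $\Delta,M$. Composing with $\chi$ gives \emph{truncated coefficients}, which are globally bounded and Lipschitz. By the Weierstrass theorem, $\chi$ and the truncated coefficients are uniform limits, on norm-bounded sets, of polynomials in the variables, their adjoints, and traces of such polynomials. They therefore preserve joint convergence in distribution of norm-bounded tuples.

\subsection{Two Gaussian estimates}

The jumps in \eqref{e:alg} are of order one, so operator norms do not change slowly. The next lemma compensates for this: over a short time, the leading term involves only the $L^2$ norm of the coefficients.

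\begin{lemma}\label{l:columns}
Let $z_1,\dots,z_n$ be independent $N(0,I_{2d}/d)$ vectors. Let $U_i$ be $d\times2d$ matrices, determined before $z_i$ is drawn, with $\|U_i\|_2\le K_2$ and $\|U_i\|\le K$. For $y\ge0$, with probability at least $1-e^{-y}$,
\[
 \bigl\|[U_1z_1,\dots,U_nz_n]\bigr\|^2\le8K_2^2+16K^2\,\frac{2n+y}d .
\]
\end{lemma}

\begin{proof}
If $g\sim N(0,\Gamma)$ and $\gamma>2\|\Gamma\|$, then for each vector $m$
\[
 \E e^{|m+g|^2/\gamma}
 =\det(I-2\Gamma/\gamma)^{-1/2}e^{m^T(\gamma-2\Gamma)^{-1}m}
 \le\exp\frac{|m|^2+\Tr\Gamma}{\gamma-2\|\Gamma\|}.
\]
Fix a unit vector $v\in\R^n$. Put $m_i=\sum_{j\le i}v_jU_jz_j$ and $\gamma_i=\frac{2K^2}d(1+\sum_{j\le i}v_j^2)$. The conditional covariance $\Gamma$ of $m_i-m_{i-1}$ satisfies $\Tr\Gamma\le v_i^2K_2^2$ and $\gamma_i-2\|\Gamma\|\ge\gamma_{i-1}\ge\gamma_0$. Iterating the inequality gives $\E e^{|m_n|^2/\gamma_n}\le e^{K_2^2/\gamma_0}$. Hence
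\[
 \Pb\bigl(|m_n|^2>2K_2^2+4K^2(2n+y)/d\bigr)\le e^{-2n-y}.
\]
The operator norm is at most twice the maximum of $|m_n|$ over a $\frac12$-net of vectors $v$, and there is such a net with at most $5^n\le e^{2n}$ points.
\end{proof}

Put $\delta_d=\sqrt{(B+\log d)/d}$. Then $\delta_d\to0$, and $\tau\le\delta_d$ for large $d$.

\begin{lemma}\label{l:quad}
Let $\Gamma_k(s)$, $s\in[0,1]$, be symmetric $2d\times2d$ matrices, determined before $Z_k$ is drawn, uniformly bounded and uniformly Lipschitz in $s$ in operator norm. With high probability,
\[
 \max_{k\le N}\sup_s\bigl\|Z_k^T\Gamma_k(s)Z_k-d^{-1}\Tr\Gamma_k(s)\,I_B\bigr\|\le C\delta_d .
\]
\end{lemma}

\begin{proof}
For a unit vector $v\in\R^B$, $Z_kv$ has law $N(0,I_{2d}/d)$. By Bernstein's inequality \cite[Section~2.8]{Ver}, its quadratic form deviates from the conditional mean by more than $y\le1$ with probability at most $2e^{-dy^2/C}$. Take a union bound over a $\frac14$-net of at most $9^B$ vectors, a grid of mesh $1/d$ in $s$, and at most $Td+1$ steps.
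\end{proof}

\subsection{Convergence to the effective equation}

Fix $D$ with $D^{-1}\le\varrho e^{-2\lambda T}$. Using the truncated coefficients, define the remainder $\Ec_k$ by
\begin{equation}\label{e:reduced}
 S_k=S_0+\sum_{j<k}\bigl(\tau b(j\tau,S_j)+\sigma_1(j\tau,S_j)Z_jZ_j^T\sigma_2(j\tau,S_j)^T\bigr)+\Ec_k .
\end{equation}
Let $\vartheta_D$ be the first $k$ with $S_k\notin\Kc_D$.

\begin{lemma}\label{l:reduce}
$\max_{k\le N\wedge\vartheta_D}\|\Ec_k\|\to0$ in probability.
\end{lemma}

\begin{proof}
Consider a step $j<N\wedge\vartheta_D$ and drop its index. Put $Y=aZ$ and $Y'=cZ$, so that $G=YY'^T$, and put $\tilde L=L+\lambda\tau(\epsilon-L)$. We apply Lemma~\ref{l:quad}, with all matrices set to zero from $\vartheta_D$ on. With high probability, uniformly in $j$ and $s$, and up to errors $O(\delta_d)$ in operator norm,
\[
 Y^TY=\tr(aa^T)I,\qquad Y'^TY'=\tr(cc^T)I,\qquad
 Y^T\tilde L^{[s]}Y=\tr(aa^TL^{[s]})I .
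\]
In particular $|G|_F^2/B=\tr(aa^T)\tr(cc^T)+O(\delta_d)$. Since $GG^T=Y(Y'^TY')Y^T$, identity \eqref{e:wood} gives
\[
 L_{j+1}^{[s]}Y=\tilde L^{[s]}Y\Bigl(\frac{I}{1+s\tr(cc^T)\tr(aa^TL^{[s]})}+O(\delta_d)\Bigr).
\]
Here $\tilde L^{[s]}-L^{[s]}$ is predictable and has norm $O(\tau)$. The same holds for $R_{j+1}^{[s']}Y'$.

Apart from the contribution of $F$, the increment of $\Ec$ is thus an average over $\omega_p(ds)\omega_q(ds')$ of a fixed number of terms $U_jZ_j\Theta_jZ_j^TV_j^T$. The matrices $U_j,V_j$ are predictable and bounded, and $\|\Theta_j\|\le C\delta_d$. Although $\Theta_j$ depends on $Z_j$,
\[
 \Bigl\|\sum_{j<k}U_jZ_j\Theta_jZ_j^TV_j^T\Bigr\|
 \le C\delta_d\,\bigl\|[U_jZ_j]_{j<N}\bigr\|\,\bigl\|[V_jZ_j]_{j<N}\bigr\| .
\]
By Lemma~\ref{l:columns}, the product of the last two norms has bounded expectation, uniformly in $s,s'$. Fubini's theorem and Markov's inequality show that these terms tend to zero in probability.

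The contribution of $F$ telescopes to $\tau(F(S_0)-F(S_k))$. This is $O(\tau)$, by \eqref{e:lower} and the bound $\|M_k\|\le CD+\|G_{k-1}\|\le C$.
\end{proof}

\begin{lemma}\label{l:bound}
If $D$ is large enough, then with high probability $S_k\in\Kc_{D/2}$ for all $k\le N$.
\end{lemma}

\begin{proof}
In this proof constants do not depend on $D$. Put $|S|=1+\|\Delta\|+\|M\|$ and $|S|_2=1+\|\Delta\|_2+\|M\|_2$. By \eqref{e:lower}, the coefficients of $\Delta$ and $M$ satisfy, before $\vartheta_D$,
\[
 \|b\|+\|\sigma_1\|\le C|S|,\qquad \|\sigma_1\|_2\le C|S|_2,\qquad\|\sigma_2\|\le C .
\]
Take a window of $\lfloor h/\tau\rfloor$ steps, with $h\le1$. Suppose that at its start $|S|_2\le n$ and $|S|\le n/\sqrt h$, for a fixed number $n$. Stop at $N\wedge\vartheta_D$, or when $|S|_2>2n$ or $|S|>2n/\sqrt h$, and set the coefficients to zero from then on.

The window contains at most $hd$ samples. Lemma~\ref{l:columns} with $y=\sqrt d$ gives $\|[\sigma_1Z_j]_j\|\le Cn$ and $\|[\sigma_2Z_j]_j\|\le C$ with high probability. So every partial sum of $\sigma_1Z_jZ_j^T\sigma_2^T$ has operator norm at most $Cn$. Its rank is at most $hd$, hence its $L^2$ norm is at most $Cn\sqrt h$. The drift contributes at most $Cn\sqrt h$ in either norm, and the remainder is negligible by Lemma~\ref{l:reduce}.

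Thus, up to and including the stopping step, $|S|$ grows by at most $Cn$ and $|S|_2$ by at most $Cn\sqrt h$, with $C$ independent of $n$ and $h$. Fix $h$ with $C\sqrt h<1$. Then neither doubled bound can fail, and we may repeat the argument on the next window with $2n$ in place of $n$.

At most $\lceil2T/h\rceil$ windows are needed. So $|S_k|\le C$ for $k\le N\wedge\vartheta_D$ with high probability. Equation \eqref{e:reduced} and Lemmas~\ref{l:columns} and~\ref{l:reduce} then give $\|L_k\|,\|R_k\|\le C$ on the same range. If $D\ge2\max\{C,e^{2\lambda T}/\varrho\}$, these states lie in $\Kc_{D/2}$, which forces $\vartheta_D>N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
Fix $D$ as in Lemma~\ref{l:bound}. By the last two lemmas, $\max_{k\le N}\|\Ec_k\|\to0$ in probability. All coefficients below are truncated.

\emph{Step 1: the truncated equation.} Write
\begin{equation}\label{e:split}
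 \sigma_1\,dX\,\sigma_2^*-\sigma_1'\,dX\,\sigma_2'^*
 =(\sigma_1-\sigma_1')\,dX\,\sigma_2^*+\sigma_1'\,dX\,(\sigma_2-\sigma_2')^* .
\end{equation}
By \eqref{e:iso}, the Picard map $\mathcal I$ on adapted continuous $L^2$ paths satisfies
\[
 \|\mathcal IS(t)-\mathcal IS'(t)\|_2^2\le C\int_0^t\|S(s)-S'(s)\|_2^2\,ds .
\]
So the truncated equation has a unique solution $\bar S$, and $\|\bar S(t)-\bar S(s)\|_2^2\le C|t-s|$. Let $\bar S^h$ be its Euler scheme with mesh $h\le1$. The same estimate and Gronwall's lemma give $\max_i\|\bar S(ih)-\bar S^h(ih)\|_2^2\le Ch$.

\emph{Step 2: a matrix Euler scheme.} Let $k_i=\lfloor ih/\tau\rfloor$. Define $S^h_k$ by \eqref{e:reduced} without remainder, using the same $Z_j$, with the coefficients frozen at $(ih,S^h_{k_i})$ for $k_i\le j<k_{i+1}$. For predictable $U,V$, the conditional mean of $UZ_jZ_j^TV^T$ is $\tau UV^T$. Its conditional variance in $\|\cdot\|_2$ is at most
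\[
 \tau\,\E_z\bigl[|Uz|^2|Vz|^2\bigr]\le3\tau\|U\|_2^2\|V\|_2^2,\qquad z\sim N(0,I_{2d}/d).
\]
In particular $\E\|S^h_j-S^h_{k_i}\|_2^2\le C(h+\tau)$ within each block.

Let $\vartheta$ be the first $k$ with $\|\Ec_k\|^2>h$, and put
\[
 e_k=\E\Bigl[\mathbf 1_{\{k<\vartheta\}}\max_{j\le k}\|S_j-S^h_j\|_2^2\Bigr].
\]
Subtract the two recursions. On $\{k<\vartheta\}$ we may insert the predictable factor $\mathbf 1_{\{j<\vartheta\}}$ in the $j$-th summand. Splitting as in \eqref{e:split} and using Doob's inequality, we obtain $e_k\le C(h+\tau)+C\tau\sum_{j<k}e_j$. Hence $e_N\le C(h+\tau)$, while $\Pb(\vartheta\le N)\to0$.

Within a block, each partial sum of $Z_jZ_j^T$ is positive and dominated by the sum over the whole block. By (F1) and (F3), its $L^2$ norm is therefore at most $C\sqrt h$ with high probability. Consequently, for every $\gamma>0$,
\begin{equation}\label{e:close}
 \lim_{h\to0}\limsup_{d\to\infty}
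 \Pb\Bigl(\max_i\max_{k_i\le k<k_{i+1},\,k\le N}\|S_k-S^h_{k_i}\|_2>\gamma\Bigr)=0 .
\end{equation}

\emph{Step 3: passage to the limit.} For fixed $h$, the matrices $\chi(S^h_{k_i})$ are built from the initial data and finitely many increments of $X^{(d)}$. These increments are norm-bounded with high probability, by Lemma~\ref{l:columns}. By (F1) and Section~\ref{s:setting}, the $\chi(S^h_{k_i})$ converge in distribution to the $\chi(\bar S^h(ih))$, jointly with $A,H$.

On tuples of states in $\Kc_D$, the function $\tr\Phi$ is $L^2$-Lipschitz, with a constant independent of $h$ and $d$. Also $S_k=\chi(S_k)$ for all $k\le N$ with high probability. Letting $d\to\infty$ and then $h\to0$, Step~1 and \eqref{e:close} give the stated convergence, with $\chi(\bar S)$ in place of $S$.

\emph{Step 4: removing the truncation.} Spectral bounds pass to limits in distribution, because the trace is faithful. So $\chi(\bar S(t))\in\Kc_{D/2}$ by Lemma~\ref{l:bound}. No spectral value has then been clipped, so $\chi(\bar S(t))=\bar S(t)$, and $\bar S$ solves \eqref{e:sde} on $[0,T]$. Any two solutions on $[0,T]$ solve the same truncated equation for large $D$, and hence coincide. Since $T$ is arbitrary, the proof is complete.
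\end{proof}

\subsection{The barrier for linear methods}

\begin{proof}[Proof of Theorem~\ref{t:barrier}]
The argument is of Gauss--Markov type. Condition on the maps $\mathcal T_{kj}$, write $\langle\cdot,\cdot\rangle$ for the Frobenius product, and put $v_k=(1+B/(d+1))^{-k}$. We show by induction that
\begin{equation}\label{e:ind}
 d\,\E\langle U,\Delta_k\rangle^2\ge v_k|U|_F^2\qquad\text{for every matrix }U .
\end{equation}
Summing over an orthonormal basis then gives $\E\ell_k\ge v_k$. For $k=0$, equality holds in \eqref{e:ind}, since $W_*$ is Haar distributed.

Write $W_j-G_j/\tau=W_*+\Xi_j$, where $\Xi_j=\Delta_j(I-\tau^{-1}\sum xx^T)$ and the sum runs over batch $j$. The $\Xi_j$ are martingale differences, so they are uncorrelated with each other and with $W_*$. Let $(E_i)$ be an orthonormal basis of the symmetric matrices, so that $\sum_iE_i^2=\frac{d+1}2I$. The variance formula for Gaussian quadratic forms and \eqref{e:ind} at step $j$ give
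\[
 d\,\E\langle U,\Xi_j\rangle^2=\frac{2d}B\sum_i\E\langle UE_i,\Delta_j\rangle^2\ge\frac{d+1}B\,v_j|U|_F^2 .
\]
By induction, $W_k$ is a linear function of the matrices $W_*+\Xi_j$, $j<k$. So there are deterministic $U_j$ with
\[
 \langle U,\Delta_k\rangle=\sum_{j<k}\langle U_j,\Xi_j\rangle-\Bigl\langle U-\sum_{j<k}U_j,W_*\Bigr\rangle .
\]
By orthogonality and the Cauchy--Schwarz inequality,
\begin{align*}
 d\,\E\langle U,\Delta_k\rangle^2
 &\ge\Bigl|U-\sum_{j<k}U_j\Bigr|_F^2+\sum_{j<k}\frac{(d+1)v_j}B|U_j|_F^2\\
 &\ge\Bigl(1+\sum_{j<k}\frac B{(d+1)v_j}\Bigr)^{-1}|U|_F^2=v_k|U|_F^2 .
\end{align*}
Finally, one SGD step of size $\eta$ multiplies $\E\ell$ by $1-2\eta\tau+\eta^2\tau(d+1+B)/d$. This equals $v_1$ at the stated step size.
\end{proof}

\subsection{Acceleration at long times}

Consider one-sided Shampoo on the isotropic problem, with $\epsilon=0$. Along the solution of \eqref{e:sde}, set $\Omega=\Delta^*\Delta$, so that $\ell=\tr\Omega$. For $z\ge0$ put
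\[
 \theta(z)=\frac1{1+\ell\tr(R+z)^{-1}},\qquad u=-\log\theta(0)\ge0 .
\]
Substituting $s=1/(1+z)$ in \eqref{e:psi} gives the first formula below, and the second defines $J$:
\[
 Q=\frac1\pi\int_0^\infty\theta(z)(R+z)^{-1}\frac{dz}{\sqrt z},\qquad
 J=\frac1\pi\int_0^\infty\theta(z)(R+z)^{-2}\sqrt z\,dz .
\]

\begin{lemma}\label{l:ode}
Let $\eta$ be as in Assumption~\ref{a:main}, evaluated at $(t,\ell(t))$, and let $n=\tr(\Omega R^{1/2})$. Then
\begin{align}
 \ell'&=-2\eta\tr(\Omega Q)+\eta^2(1-e^{-u}),\label{e:o1}\\
 n'&=-\tfrac\lambda2n+\ell\tr(\Omega J)-2\eta\ell+\eta^2\ell\tr Q,\label{e:o2}\\
 \partial_t\tr\log(R+z)&=-\lambda\tr\bigl(R(R+z)^{-1}\bigr)-\log\theta(z).\label{e:o3}
\end{align}
Moreover $\ell(\tr Q)^2\le1-e^{-u}$.
\end{lemma}

\begin{proof}
The limit does not depend on $B$, so we may use the algorithm with $B=1$. In one step, with $w=|\Delta x|^2$ and $\tilde R=(1-\lambda/d)R$,
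\[
 R_+=\tilde R+wxx^T,\qquad\Delta_+=\Delta-\eta\,\Delta xx^TR_+^{-1/2}.
\]
Expanding, we get the exact identities
\begin{align*}
 \Tr\Omega_+&=\Tr\Omega-2\eta\,x^T\Omega R_+^{-1/2}x+\eta^2w\,x^TR_+^{-1}x,\\
 \Tr(\Omega_+R_+^{1/2})&=\Tr(\Omega R_+^{1/2})-2\eta w+\eta^2w\,x^TR_+^{-1/2}x,\\
 \log\det(R_++z)&=\log\det(\tilde R+z)-\log\hat\theta(z),
\end{align*}
where $\hat\theta(z)=(1+wx^T(\tilde R+z)^{-1}x)^{-1}$. The second is the identity behind the AdaGrad regret bound \cite{DHS}. The Sherman--Morrison formula gives $wx^TR_+^{-1}x=1-\hat\theta(0)$ and
\begin{align*}
 R_+^{-1/2}x&=\frac1\pi\int_0^\infty\hat\theta(z)(\tilde R+z)^{-1}x\,\frac{dz}{\sqrt z},\\
 R_+^{1/2}-\tilde R^{1/2}&=\frac w\pi\int_0^\infty\hat\theta(z)(\tilde R+z)^{-1}xx^T(\tilde R+z)^{-1}\sqrt z\,dz .
\end{align*}
After substitution, $x$ appears only in quadratic forms with predictable matrices. Recall that $(1+z)(\tilde R+z)^{-1}=\tilde R^{[s]}$. By Lemmas~\ref{l:bound} and~\ref{l:quad}, the latter applied to symmetric parts, a form containing $j$ resolvents equals its normalised trace up to $O(\delta_d(1+z)^{-j})$. This holds uniformly in $z$ and in the step, and the errors are integrable in $z$.

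Passing from $R$ to $\tilde R$ produces the terms in $\lambda$, up to $O(1/d)$. So the increments of the three unnormalised traces equal the right-hand sides of \eqref{e:o1}--\eqref{e:o3} at the current state, up to a uniform $o(1)$. Divide by $d$, sum over the steps, and apply Theorem~\ref{t:limit} together with polynomial approximation. This gives the three equations in integrated form, with continuous integrands.

The last assertion is the limit of $w(x^TR_+^{-1/2}x)^2\le|x|^2\,w\,x^TR_+^{-1}x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:long}]
Fix $T$ and $0<w_-<1<w_+$, and use at first the admissible rate $\eta(t,w)=\sqrt{(w\vee w_-)\wedge w_+}$. In Steps 1--3 we work before the first time at which $\ell$ leaves $(w_-,w_+)$, so that $\eta=\sqrt\ell$.

\emph{Step 1: the basic inequality.} Put
\[
 \kappa=-\ell'/\ell,\qquad y=n/\ell^{3/2}>0,\qquad m=\sqrt\ell\,\tr Q .
\]
Equations \eqref{e:o1} and \eqref{e:o2} become
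\begin{equation}\label{e:ky}
 \frac{2\tr(\Omega Q)}{\sqrt\ell}=\kappa+1-e^{-u},\qquad
 2y'=(3\kappa-\lambda)y+\frac{2\tr(\Omega J)}{\sqrt\ell}-4+2m .
\end{equation}
In particular $\kappa\ge-1$. Since $\theta(z)\ge\theta(0)=e^{-u}$,
\[
 Q-J=\frac1\pi\int_0^\infty\theta(z)R(R+z)^{-2}\frac{dz}{\sqrt z}\succeq\tfrac12e^{-u}R^{-1/2}.
\]
By the Cauchy--Schwarz inequality, $\tr(\Omega R^{-1/2})\ge\ell^2/n=\sqrt\ell/y$. Inserting these two bounds into \eqref{e:ky} gives
\begin{equation}\label{e:key}
 (1+3y)\kappa\ge2y'+1+\lambda y+e^{-u}\Bigl(1+\frac1y\Bigr)+2(1-m).
\end{equation}
Since $y(0)=\sqrt\varrho$, we also have
\begin{equation}\label{e:total}
 \int_0^t\frac{2y'}{1+3y}\,ds\ge-\tfrac23\log(1+3\sqrt\varrho).
\end{equation}

\emph{Step 2: general $\lambda>3$.} We bound $1-m$ from below. Let $V=R/\ell$, $\nu_z=\tr(V(V+z)^{-1})$ and $\nu=\nu_1$. Since $V+z\preceq(1+z)(V+1)$, we have $\nu_z\ge\nu/(1+z)$. Hence, for $z>0$,
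\[
 1-\theta(\ell z)=\frac{1-\nu_z}{1+z-\nu_z}\le\frac1{1+z}-\frac{z\nu}{(1+z)^3}.
\]
The identity $\ell\,\theta(z)\tr(R+z)^{-1}=1-\theta(z)$ now gives
\[
 m=\frac1\pi\int_0^\infty\bigl(1-\theta(\ell z)\bigr)\frac{dz}{\sqrt z}\le1-\frac\nu8 .
\]
Differentiate the integrated form of \eqref{e:o3} in $z$, and apply the chain rule to $\nu=1-\ell\tr(R+\ell)^{-1}$. This yields
\[
 \nu'=\theta(\ell)\tr(1+V)^{-2}-(\lambda-\kappa)\tr\bigl(V(1+V)^{-2}\bigr).
\]
Here $\theta(\ell)\ge\frac12$, $\tr(1+V)^{-2}\ge1-2\nu$, $\lambda-\kappa\le\lambda+1$, and the last trace lies in $[0,\nu]$. So $\nu'\ge\frac12-(\lambda+2)\nu$, and
\[
 2(1-m)\ge\frac\nu4\ge\frac{1-e^{-(\lambda+2)t}}{8\lambda+16}\ge\frac1{8\lambda+16}-e^{-t}.
\]
With $r$ as in the statement, \eqref{e:key} gives $(1+3y)(\kappa-r)\ge2y'-e^{-t}$. Divide by $1+3y$, integrate, and use \eqref{e:total}:
\begin{equation}\label{e:upper}
 \ell(t)\le e\,(1+3\sqrt\varrho)^{2/3}e^{-rt}.
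\end{equation}

\emph{Step 3: $\lambda=5$.} By Lemma~\ref{l:ode}, $2(1-m)\ge1-m^2\ge e^{-u}$. So \eqref{e:key} gives
\begin{align*}
 (1+3y)\Bigl(\kappa+\frac u9-\frac53\Bigr)-2y'
 &\ge2e^{-u}+\frac{uy}3+\frac{e^{-u}}y+\frac u9-\frac23\\
 &\ge2e^{-u/2}\Bigl(e^{-u/2}+\sqrt{u/3}\Bigr)+\frac u9-\frac23 .
\end{align*}
The bracket is at least $1$, because $1-e^{-u/2}=\frac12\int_0^ue^{-v/2}\,dv\le\frac12\sqrt u$ by Cauchy--Schwarz. Also
\[
 \min_{u\ge0}\Bigl(2e^{-u/2}+\frac u9\Bigr)=\frac29(1+\log9)>\frac23 .
\]
The right-hand side above is therefore positive, and \eqref{e:total} gives
\[
 \ell(t)\le C\exp\Bigl(-\frac53t+\frac19\int_0^tu\,ds\Bigr).
\]
Let $\Lambda(t)=e^{5t}\tr R(t)$. Taking the trace in the last line of \eqref{e:sde} shows that $\Lambda'=e^{5t}\ell$. By \eqref{e:o3} at $z=0$ and Jensen's inequality,
\[
 \int_0^tu\,ds=5t+\tr\log R(t)-\log\varrho\le\log(\Lambda/\varrho).
\]
Thus $\ell\le Ce^{-5t/3}\Lambda^{1/9}$. It follows that $(\Lambda^{8/9})'\le Ce^{10t/3}$, so $\Lambda^{1/9}\le Ce^{5t/12}$. We conclude that $\ell(t)\le Ce^{-5t/4}$, with $C$ depending only on $\varrho$.

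\emph{Step 4: the cut-off is inactive.} Choose $w_+$ larger than the constant in \eqref{e:upper}. By \eqref{e:lower}, $\|Q\|\le\varrho^{-1/2}e^{\lambda T}$. So \eqref{e:o1} gives $\ell'\ge-2\sqrt{w_+/\varrho}\,e^{\lambda T}\ell$, and $\ell$ has a positive lower bound on $[0,T]$ that does not depend on $w_-$. Choose $w_-$ below it. Then $\ell$ stays in $(w_-,w_+)$ on $[0,T]$.

The quantity $|G_k|_F^2/B$ converges uniformly to $\ell$, by Theorem~\ref{t:limit} and the proof of Lemma~\ref{l:reduce}. So with high probability the algorithms with and without the cut-off coincide. Uniqueness in Theorem~\ref{t:limit} shows that $\ell$ does not depend on $T$ or $w_\pm$. It also shows that the $C^1$ schedule $\eta(t)=\sqrt{\ell(t)}$ gives the same solution.

\emph{Step 5: expectations.} Use that schedule with $B=1$, and let $v=R_+^{-1/2}x$ as in Lemma~\ref{l:ode}. Then
\[
 |\ell_{k+1}-\ell_k|\le\frac Cd\bigl(|\Delta_kx|\,|\Delta_kv|+|\Delta_kx|^2|v|^2\bigr).
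\]
In the integral formula for $v$ we have $0\le\hat\theta\le1$. By \eqref{e:lower} and Minkowski's inequality, the conditional $L^8$ norms of $|\Delta_kx|$ and $|\Delta_kv|$ are at most $C\sqrt{\ell_k}$, and that of $|v|$ is at most $C$. Hence $\E\ell_{k+1}^2\le(1+C/d)\E\ell_k^2$. The risks are therefore uniformly integrable, and their expectations converge.
\end{proof}

\subsection{Details on the toy model}

\begin{proof}[Proof of Theorem~\ref{t:short}]
Put $U=\eta P\Delta$, so that $d\Delta=-U\,dX^{11}Q$, and again let $\Omega=\Delta^*\Delta$. By \eqref{e:iso},
\[
 \ell'=-2\tr(\Delta^*UQ)+\|U\|_2^2\|Q\|_2^2 .
\]
Completing the square,
\begin{equation}\label{e:square}
 \ell'=\|Q\|_2^2\,\Bigl\|U-\frac{\Delta Q}{\|Q\|_2^2}\Bigr\|_2^2-\frac{\tr(\Omega Q^2)}{\tr Q^2}.
\end{equation}
At $t=0$, formula \eqref{e:psi} gives $P_0=(1+\varrho)^{-p}$ and $Q_0=(1+\varrho)^{-q}$. Thus $\eta P_0Q_0=1$.

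Below, $O(t)$ refers to the $L^2$ norm. For $t<1$, the support projection $\Pi$ of $X^{11}_t$ has trace $t$, and the non-zero spectrum of $X_t^{11}$ is $[(1-\sqrt t)^2,(1+\sqrt t)^2]$. Hence $X^{11}_t=\Pi+O(t)$. The coefficients of \eqref{e:sde} are $\frac12$-H\"older in time in $L^2$, so by \eqref{e:iso} freezing them at time $0$ costs $O(t)$. Therefore
\[
 \Delta=1-\Pi+O(t),\qquad L=\varrho+\Pi+O(t),\qquad R=\varrho+\Pi+O(t).
\]
The denominators in \eqref{e:psi} change by $O(t)$. By Lipschitz continuity there are scalars $P_1,Q_1$ such that
\[
 P=P_0(1-\Pi)+P_1\Pi+O(t),\qquad Q=Q_0(1-\Pi)+Q_1\Pi+O(t),
\]
and
\[
 Q_1=\int\frac{1+s\varrho-s}{(1+s\varrho)^2}\,\omega_q(ds)
 =(1+\partial_\varrho)(1+\varrho)^{-q}=\gamma Q_0,\qquad\gamma=1-\frac q{1+\varrho}.
\]
Both $U$ and $\Delta Q/\|Q\|_2^2$ equal $(1-\Pi)/Q_0+O(t)$. So the first term in \eqref{e:square} is $O(t^2)$. For the second, $\Omega-\ell=-\Pi+O(t)$ and $Q^2-Q_0^2=-(1-\gamma^2)Q_0^2\Pi+O(t)$. Since $\|\Pi\|_2=\sqrt t$,
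\[
 \frac{\tr(\Omega Q^2)}{\tr Q^2}
 =\ell+\frac{\tr\bigl((\Omega-\ell)(Q^2-Q_0^2)\bigr)}{\tr Q^2}
 =\ell+(1-\gamma^2)t+O(t^{3/2}).
\]
Thus $\ell'=-\ell-(1-\gamma^2)t+O(t^{3/2})$ with $\ell(0)=1$, and the expansion follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Graft} N. Agarwal, R. Anil, E. Hazan, T. Koren, C. Zhang, \emph{Disentangling adaptive gradient methods from learning rates}, arXiv:2002.11803.
\bibitem{Ans} M. Anshelevich, \emph{It\^o formula for free stochastic integrals}, J. Funct. Anal. 188 (2002); arXiv:math/0102063.
\bibitem{Benzing} F. Benzing, \emph{Gradient descent on neurons and its link to approximate second-order optimization}, ICML 2022.
\bibitem{BS} P. Biane, R. Speicher, \emph{Stochastic calculus with respect to free Brownian motion and analysis on Wigner space}, Probab. Theory Related Fields 112 (1998).
\bibitem{CRT} L. Callisti, M. Romito, F. Triggiano, \emph{Effective continuous equations for adaptive SGD: a stochastic analysis view}, arXiv:2509.21614.
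\bibitem{CS} B. Collins, P. \'Sniady, \emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Comm. Math. Phys. 264 (2006).
\bibitem{HighLine} E. Collins-Woodfin, I. Seroussi, B. Garc\'ia Malaxechebarr\'ia, A. W. Mackenzie, E. Paquette, C. Paquette, \emph{The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms}, arXiv:2405.19585.
\bibitem{DHS} J. Duchi, E. Hazan, Y. Singer, \emph{Adaptive subgradient methods for online learning and stochastic optimization}, J. Mach. Learn. Res. 12 (2011).
\bibitem{GKS} V. Gupta, T. Koren, Y. Singer, \emph{Shampoo: preconditioned stochastic tensor optimization}, ICML 2018.
\bibitem{Muon} K. Jordan et al., \emph{Muon: an optimizer for hidden layers in neural networks}, blog post, 2024.
\bibitem{LTE} Q. Li, C. Tai, W. E, \emph{Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations}, J. Mach. Learn. Res. 20 (2019).
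\bibitem{Liu} B. Liu, W. Zhou, C. Zhao, H. Zhang, B. Kong, F. Dangel, W. Lin, \emph{How Bregman divergences shape Shampoo}, arXiv:2610.08534.
\bibitem{MLPA} S. Malladi, K. Lyu, A. Panigrahi, S. Arora, \emph{On the SDEs and scaling rules for adaptive gradient algorithms}, NeurIPS 2022.
\bibitem{MS} J. A. Mingo, R. Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.
\bibitem{Morwani} D. Morwani, I. Shapira, N. Vyas, E. Malach, S. Kakade, L. Janson, \emph{A new perspective on Shampoo's preconditioner}, arXiv:2406.17748.
\bibitem{Forget} \emph{Optimizer state as implicit protection against catastrophic forgetting}, arXiv:2612.16785.
\bibitem{OU} K. Ozeki, T. Umeda, \emph{An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties}, Electron. Commun. Japan 67 (1984).
\bibitem{Paquette} E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette, \emph{Phases of Muon: when Muon eclipses SignSGD}, arXiv:2605.09552.
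\bibitem{Sayed} A. H. Sayed, \emph{Adaptive Filters}, Wiley, 2008.
\bibitem{Staib} M. Staib, S. J. Reddi, S. Kale, S. Kumar, S. Sra, \emph{Escaping saddle points with adaptive gradient methods}, arXiv:1901.09149.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Voi} D. Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. 104 (1991).
\bibitem{Xiao} K. L. Xiao, N. Marshall, A. Agarwala, E. Paquette, \emph{Exact risk curves of signSGD in high-dimensions: quantifying preconditioning and noise-compression effects}, arXiv:2411.12135.
\bibitem{Xie} S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li, \emph{Structured preconditioners in adaptive optimization: a unified analysis}, arXiv:2503.10537.
\bibitem{ZWLL} K. Zhang, H. Wen, X. Li, K. Lyu, \emph{Fine-grained analysis of Adam's implicit bias near the minimizer manifold}, arXiv:2612.00236.
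\end{thebibliography}

\end{document}
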